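\documentclass[preprint,3p]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}
\hypersetup{colorlinks=true,linkcolor=blue,citecolor=blue}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{{\mathbb E}}
\newcommand{\cS}{{\mathcal S}}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\begin{frontmatter}

\title{Finite-Time Accuracy of Temporal-Difference Learning: A Short Proof by Subsampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Temporal-difference (TD) learning estimates the value function of a policy from sampled transitions. Lee and Kim bounded its finite-time error in the tabular i.i.d.\ setting, for every constant step-size $\alpha\in(0,1)$, by propagating a correlation matrix through a stable linear system. We give a proof that has no noise term and no recursion for second moments. The TD iterate is the average output of an algorithm that keeps each sample with probability $\alpha$ and then uses step-size one. That algorithm is bounded by $1/(1-\gamma)$, where $\gamma$ is the discount factor, so one application of the Cauchy--Schwarz inequality shows that every entry of the TD iterate has variance at most $\alpha/(1-\gamma)^2$. Together with the geometric decay of the bias, this gives the final-iterate and averaged-iterate theorems of Lee and Kim, with smaller bounds and under weaker assumptions.
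\end{abstract}

\begin{keyword}
Reinforcement learning, TD-learning, finite-time analysis, subsampling, variance drop
\end{keyword}

\end{frontmatter}

\section{Introduction}
Temporal-difference (TD) learning~\citep{sutton} is the basic model-free method for policy evaluation. With a constant step-size $\alpha$, its iterate $V_k$ approaches the value function $V^\pi$ and then fluctuates around it. A finite-time bound has to quantify both effects. For tabular TD-learning with i.i.d.\ observations, the main theorem of Lee and Kim~\citep[Theorem~1]{leekim} states that, for all $\alpha\in(0,1)$ and $k\ge0$,
\begin{align}
\E[\|V_k-V^\pi\|_2]\le \frac{6|\cS|\sqrt\alpha}{d_{\min}^{0.5}(1-\gamma)^{1.5}}+\|V_0-V^\pi\|_2\,|\cS|\,\rho^k .\label{eq:LK}
\end{align}
Here $\cS$ is the state space, $\gamma$ is the discount factor, $d_{\min}$ is the smallest probability of sampling a state, and $\rho:=1-\alpha d_{\min}(1-\gamma)$.

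The usual way to reach such a bound is to estimate the noise injected by one update, show that later updates damp it, and add up what remains. In this paper, we replace these three steps by one observation: \emph{the step-size can be read as the probability of using a sample}. The iterate $V_k$ is then an average of bounded random vectors, and any given sample enters only a fraction $\alpha$ of them. Such an average has variance of order $\alpha$, whatever the dynamics that produced it. Stability is needed only for the deterministic sequence $\E[V_k]$, where it is immediate. The outcome is
\[
\E[(V_k(s)-V^\pi(s))^2]\le\frac{\alpha}{(1-\gamma)^2}+\rho^{2k}\|V_0-V^\pi\|_\infty^2\qquad\text{for every } s\in\cS ,
\]
and summing over $s$ gives~\eqref{eq:LK}. The complete proof is in Sections~\ref{sec:model} and~\ref{sec:final}. It invokes no result on TD-learning or stochastic approximation.

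\section{Related works}
Several finite-time analyses of TD-learning aim at simplicity. Bhandari, Russo and Singal~\citep{brs} adapted the analysis of stochastic gradient descent. Srikant and Ying~\citep{srikant} treated Markovian observations with a Lyapunov drift, and Mitra~\citep{mitra} gave a simpler inductive treatment of that setting. These works allow linear function approximation. In the tabular case, Lee and Kim~\citep{leekim} covered all $\alpha\in(0,1)$ by combining Schur stability with the boundedness of the iterates~\citep{gosavi}. Sharifnassab and Sutton~\citep{ss} recently obtained a weighted $\ell_1$ bound from a descent property of the Bellman error. Pan and Sch\"olkopf~\citep{pan} separated mean and variance, and used a variance recursion to compare phased TD-learning with Monte Carlo estimation. Sharp dependence on $1-\gamma$ is known from high-probability analyses~\citep{li,peng,kaya}, so we do not claim the order $\alpha/(1-\gamma)^2$ as new.

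The tools we use also have earlier sources. The inequality behind Lemma~\ref{lem:var} is a case of the variance drop lemma, which goes back to Hoeffding~\citep{hoeffding} and was proved for general families of subsets by Madiman and Barron~\citep{mb}. We prove the case we need. Averaging an algorithm over Bernoulli subsamples is a form of bagging, which is known to stabilize any bounded algorithm~\citep{sbw}. Given the samples, the laws of the entries of our auxiliary process follow the mixture update of distributional TD-learning~\citep{rowland}, whose mean is known to follow ordinary TD-learning~\citep{lyle}. Our contribution is to view TD-learning itself as a bagged algorithm and to derive its error bound from the variance drop. We have not found this argument in the literature.

\section{Preliminaries}

\subsection{Markov decision problem}
Consider a Markov decision process with finite state space $\cS$, a finite action space, transition probabilities $P(s'|s,a)$, rewards $r(s,a,s')$, and discount factor $\gamma\in[0,1)$. Fix a policy $\pi$. Let $P^\pi(s,t)$ be the probability of moving from $s$ to $t$ under $\pi$, and let $R^\pi(s)$ be the expected reward of a step from $s$. The value function $V^\pi$, the expected discounted sum of rewards, satisfies the Bellman equation
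\begin{align}
V^\pi(s)=R^\pi(s)+\gamma\sum_{t\in\cS}P^\pi(s,t)V^\pi(t).\label{eq:bellman}
\end{align}
We write $H:=1/(1-\gamma)$, so that $1+\gamma H=H$.

\subsection{TD-Learning}
We study Algorithm~\ref{algo:TD}, where $d$ is a probability distribution on $\cS$ and the samples $\omega_0,\omega_1,\ldots$ are independent.

\begin{algorithm}[h!]
\caption{Tabular TD-learning}\label{algo:TD}
\begin{algorithmic}[1]
\State Fix $V_0\in{\mathbb R}^{\cS}$.
\For{$k=0,1,\ldots$}
\State Draw $\omega_k=(s_k,a_k,s_k')$ with $s_k\sim d$, $a_k\sim\pi(\cdot|s_k)$, $s_k'\sim P(\cdot|s_k,a_k)$.
\State Set $V_{k+1}(s_k)=(1-\alpha)V_k(s_k)+\alpha\{r(\omega_k)+\gamma V_k(s_k')\}$ and keep the other entries.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{assumption}\label{ass}
$\alpha\in(0,1)$, $d_{\min}:=\min_s d(s)>0$, $|r|\le1$, and $\|V_0\|_\infty\le H$.
\end{assumption}

Assumption~\ref{ass} is in force throughout. The setting of~\citep{leekim} is the special case in which $\|V_0\|_\infty\le1$ and $d$ is the stationary distribution of an irreducible aperiodic chain $P^\pi$.

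\section{Subsampling Model of TD-learning}\label{sec:model}
Let $T_i$ be the map that overwrites the entry $V(s_i)$ of a vector $V$ by $r(\omega_i)+\gamma V(s_i')$. It is affine and is determined by $\omega_i$. Algorithm~\ref{algo:TD} reads
\begin{align}
V_{i+1}=(1-\alpha)V_i+\alpha T_i(V_i).\label{eq:td}
\end{align}
Toss independent coins $b_0,b_1,\ldots\in\{0,1\}$, each equal to $1$ with probability $\alpha$, and define
\[
U_0:=V_0,\qquad U_{i+1}:=\begin{cases}T_i(U_i)&\text{if } b_i=1,\\ U_i&\text{if } b_i=0.\end{cases}
\]
The symbol $\E_b$ denotes the average over the coins with the samples fixed, while $\E$ and $\Var$ refer to the samples with the coins fixed. All these averages are finite sums, so their order can be exchanged.

\begin{lemma}[Subsampling]\label{lem:model}
For all $k\ge0$, we have $V_k=\E_b[U_k]$ and $\|U_k\|_\infty\le H$.
\end{lemma}
\begin{proof}
Since $U_i$ does not involve $b_i$ and $T_i$ is affine, $\E_b[U_{i+1}]=(1-\alpha)\E_b[U_i]+\alpha T_i(\E_b[U_i])$, which is the recursion~\eqref{eq:td}. Since $1+\gamma H=H$, each $T_i$ maps the cube $[-H,H]^{\cS}$ into itself.
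\end{proof}

\section{Finite-Time Error Analysis: Final Iteration}\label{sec:final}
We bound the variance and the bias of each entry of $V_k$ in turn.

\begin{lemma}[Variance]\label{lem:var}
For all $k\ge0$ and $s\in\cS$, we have $\Var(V_k(s))\le\alpha H^2$.
\end{lemma}
\begin{proof}
For a function $f$ of $\omega_0,\ldots,\omega_{k-1}$, let $\Delta_if:=\E[f|\omega_0,\ldots,\omega_i]-\E[f|\omega_0,\ldots,\omega_{i-1}]$. These martingale differences are orthogonal and sum to $f-\E[f]$, so $\Var(f)=\sum_{i<k}\E[(\Delta_if)^2]$.

Put $u:=U_k(s)$. If $b_i=0$, then $u$ does not involve $\omega_i$, and so $\Delta_iu=0$ by the independence of the samples. Thus $\Delta_iu=b_i\Delta_iu$. Lemma~\ref{lem:model} and the Cauchy--Schwarz inequality, with $\E_b[b_i^2]=\alpha$, give
\[
(\Delta_iV_k(s))^2=(\E_b[b_i\,\Delta_iu])^2\le\alpha\,\E_b[(\Delta_iu)^2].
\]
Applying $\E$ and summing over $i<k$ yields $\Var(V_k(s))\le\alpha\,\E_b[\Var(u)]\le\alpha H^2$, because $|u|\le H$.
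\end{proof}

The estimate of the bias is standard, and appears as Lemma~5 in~\citep{leekim}.

\begin{lemma}[Bias]\label{lem:bias}
For all $k\ge0$, the vector $m_k:=\E[V_k]-V^\pi$ satisfies $\|m_k\|_\infty\le\rho^k\|m_0\|_\infty$.
\end{lemma}
\begin{proof}
The sample $\omega_k$ is independent of $V_k$. Taking expectations in the update and using~\eqref{eq:bellman}, we get
\[
m_{k+1}(s)=(1-\alpha d(s))\,m_k(s)+\alpha\gamma d(s)\sum_{t\in\cS}P^\pi(s,t)\,m_k(t).
\]
The coefficients are nonnegative and sum to $1-\alpha d(s)(1-\gamma)\le\rho$.
\end{proof}

\begin{theorem}\label{thm:final}
For all $k\ge0$,
\begin{align}
\E[\|V_k-V^\pi\|_2]\le\frac{\sqrt{|\cS|\,\alpha}}{1-\gamma}+\sqrt{|\cS|}\,\|V_0-V^\pi\|_\infty\,\rho^k .\label{eq:final}
\end{align}
In particular,~\eqref{eq:LK} holds.
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:var} and~\ref{lem:bias},
\begin{align}
\E[\|V_k-V^\pi\|_2^2]=\sum_{s\in\cS}\left\{\Var(V_k(s))+m_k(s)^2\right\}\le|\cS|\left(\alpha H^2+\rho^{2k}\|m_0\|_\infty^2\right).\label{eq:mse}
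\end{align}
Jensen's inequality and $\sqrt{x+y}\le\sqrt x+\sqrt y$ give~\eqref{eq:final}. Each term of~\eqref{eq:final} is at most the corresponding term of~\eqref{eq:LK}, since $|\cS|\ge1$, $d_{\min}(1-\gamma)\le1$, and $\|\cdot\|_\infty\le\|\cdot\|_2$.
\end{proof}

Under Assumption~\ref{ass}, Lemma~\ref{lem:var} cannot be improved by more than a factor of two for any $\alpha$ and $\gamma$. An example is given in the appendix.

\section{Finite-Time Error Analysis: Averaged Iteration}
The averaged iterate is handled in~\citep{leekim} by a second argument, based on a Lyapunov equation. Here it follows from~\eqref{eq:mse}.

\begin{theorem}\label{thm:avg}
For all $k\ge1$,
\[
\E\left[\left\|\frac1k\sum_{i=0}^{k-1}V_i-V^\pi\right\|_2\right]\le\frac{\sqrt{|\cS|\,\alpha}}{1-\gamma}+\sqrt{\frac{|\cS|}{k\alpha d_{\min}(1-\gamma)}}\;\|V_0-V^\pi\|_\infty .
\]
\end{theorem}
\begin{proof}
By convexity, the mean-squared error of the average is at most $\frac1k\sum_{i<k}\E[\|V_i-V^\pi\|_2^2]$. Insert~\eqref{eq:mse}, use $\sum_{i\ge0}\rho^{2i}\le1/(1-\rho)$, and take square roots as before.
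\end{proof}

This implies~\citep[Theorem~2]{leekim}, which has the first term of~\eqref{eq:LK} in place of our first term and $\|\cdot\|_2$ in place of $\|\cdot\|_\infty$.

\section{Comparative Analysis}
Table~\ref{table} lists the ingredients of three proofs of~\eqref{eq:LK}. All three use the stability of the mean update and the invariance of the cube $[-H,H]^{\cS}$. In the present proof, these are the only estimates that concern TD-learning.

\begin{table}[h]
\caption{Further ingredients of three proofs of~\eqref{eq:LK} ($\circ$: needed; $\times$: not needed).}\label{table}
\centering
\small
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{lccccc}
\hline
 & Noise & Second-moment & Eigenvalue & Stationarity & Coins and \\
Proof & moment bound & recursion & bounds & of $d$ & variance drop \\
\hline
This paper & $\times$ & $\times$ & $\times$ & $\times$ & $\circ$ \\
\citep{leekim} & $\circ$ & $\circ$ (matrix) & $\circ$ & $\times$ & $\times$ \\
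\citep{brs}, adapted & $\circ$ & $\circ$ (scalar) & $\times$ & $\circ$ & $\times$ \\
\hline
\end{tabular}
\end{table}

\subsection{Comparison with~\citep{leekim}}
Lee and Kim write the error as the state of a linear system with state-dependent noise. They bound the second moment of that noise and the largest eigenvalue of its covariance. They then unroll a recursion for the correlation matrix, pass from the trace to the spectral norm and on to the $\infty$-norm, and sum a geometric series. Lemma~\ref{lem:var} replaces this whole chain, namely Lemmas~2, 3 and~7 of~\citep{leekim}. It does not use the contraction rate $\rho$, which explains why $d_{\min}$ is absent from the first term of~\eqref{eq:final}.

\subsection{Comparison with~\citep{brs}}
The simplest earlier method we know is that of~\citep{brs}. Its constant step-size result for i.i.d.\ data requires $\alpha\le d_{\min}(1-\gamma)/8$, so it is not~\eqref{eq:LK} as stated. In the tabular case the restriction can be removed with the help of~\citep{gosavi}. One expands $e_{k+1}:=\E[\|V_{k+1}-V^\pi\|_2^2]$, proves a drift inequality in the $d$-weighted norm from the stationarity of $d$, converts it to the Euclidean norm, and bounds the TD error by $2H$. It remains to solve
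\[
e_{k+1}\le\bigl(1-2\alpha d_{\min}(1-\gamma)\bigr)e_k+4\alpha^2H^2 .
\]
This adaptation is also short, and our saving over it lies in the estimates required more than in the number of lines. We need no drift inequality, no stationarity, no bound on the TD error, and no balance between noise and contraction. That balance is also lossy. It leaves the steady-state term $2\alpha H^3/d_{\min}$, which is at least $2H$ times the term $|\cS|\alpha H^2$ in~\eqref{eq:mse}. On the other hand, the transient term of the drift method has no factor $|\cS|$, and that method extends to linear function approximation.

\subsection{Comparison with~\citep{ss}}
Theorem~2 of~\citep{ss} also allows any $\alpha\in(0,1)$ and any sampling distribution of full support, and its noise term is of order $\sqrt\alpha/(1-\gamma)$ for bounded rewards. It controls the stationary-weighted $\ell_1$ error, which is weaker than the Euclidean error. The proof sums propagated noise variances using a descent inequality, and a further total-variance argument gives the dependence on $1-\gamma$. Lemma~\ref{lem:var} reaches the same order at every state without either step, although it does not provide the instance-dependent constant of~\citep{ss}.

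\section*{Conclusion}
Reading the step-size as a subsampling probability reduces the finite-time analysis of tabular TD-learning to a contraction for the mean and one Cauchy--Schwarz inequality for the variance. Both theorems of~\citep{leekim} follow in stronger form. The variance argument applies to any recursion~\eqref{eq:td} driven by independent affine maps that preserve a bounded set containing the initial point. It does not cover Markovian observations, nonlinear updates such as Q-learning, or general function approximation.

\appendix

\section{Sharpness of the variance bound}
This example is not used in the proofs above. Take two absorbing states, $+$ and $-$, and let every other state move to each of them with probability $1/2$. A transition into $\pm$ earns the reward $\pm1$. Then $V^\pi(\pm)=\pm H$, and $V^\pi(s)=0$ at every other state $s$. Choose any positive $d$ and set $V_0=V^\pi$. This satisfies Assumption~\ref{ass}, though not the narrower assumptions of~\citep{leekim}.

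The entries $V_k(\pm)$ never change. At any other state $s$, each update therefore has the target $\pm H$ with a fresh fair sign. Hence $\E[V_k(s)]=0$, and $v_k:=\Var(V_k(s))$ satisfies
\[
v_{k+1}=(1-d(s))\,v_k+d(s)\left\{(1-\alpha)^2v_k+\alpha^2H^2\right\}.
\]
It follows that $v_k\to\alpha H^2/(2-\alpha)$, which exceeds half the bound of Lemma~\ref{lem:var}.

\end{document}
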